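# A Short Consistency Proof for Off-Policy Evaluation in Action-Dependent Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting a policy's performance from logged data is difficult when the agent's own actions change the environment. For this setting, Chandak et al. (2022) introduced OPEN, a two-stage instrument-variable regression. Their main result is that it is strongly consistent, with or without importance weights on the loss. We give a short, self-contained proof that covers both versions at once. Each estimator is a ratio of two slopes, and the two slopes share a random factor that cancels. One hypothesis needs a correction. We show that the printed condition of non-zero covariances does not suffice for consistency of any estimator. The original proof uses that condition to assert that an empirical moment has a non-zero limit. Our proof needs only that this moment stays away from zero.

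## 1 Introduction

A deployed policy often changes the system that it controls. Machines wear out according to how they are used, and users adapt to what they are shown. The trend seen under a data-collecting policy can therefore differ from the trend that a new policy would cause.

Chandak et al. (2022) estimate the latter trend by auto-regressing importance sampling estimates of past performances, with lagged estimates as instruments. Their Theorem 3 asserts that this regression recovers the true coefficient almost surely. Their Theorem 4 asserts the same for the importance-weighted version on which OPEN is based. The proofs use two preliminary theorems, two expansions of nested matrix inverses, three noise sequences, and a reduction of the weighted estimator to the unweighted one. This suggests a question:

<p align="center"><i>Is there one elementary reason why both estimators are consistent?</i></p>

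**Contributions:** We prove both results by one argument (Theorem 1), using no result of the source paper and no quoted limit theorem. We also identify a hypothesis that has to be restated. With the source's Assumption 3 read literally, both results are false (Proposition 1). We prove them under a weaker form of the condition that the original proof actually uses.

The argument rests on two observations. **(a)** Both stages regress on the same instrument, so each estimator is a ratio of two scalar slopes. **(b)** Every stage satisfies the same pair of conditional moment identities. The two slopes therefore depend on the environment's history through a common factor, which cancels whether or not it converges.

## 2 Related Work

The closest work is that of Chandak et al. (2022), who introduced the model, the estimators, and the double use of importance ratios. Our Lemma 1 reproves their Theorem 1 in the form that we need. Importance sampling for trajectories goes back to Precup et al. (2000), and the weighted loss follows Mahmood et al. (2014). Later work on non-stationary evaluation (Liu et al., 2023; Shimizu et al., 2025) studies different estimators. We know of no other consistency proof for OPEN.

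Our tools are classical. Lag moments were used against measurement error by Reiersøl (1941) and Walker (1960). Writing an instrument-variable estimate as a ratio of slopes is known as indirect least squares (see Angrist and Pischke, 2009). Centering terms at their conditional means is standard in stochastic regression (Lai and Wei, 1982), and martingale methods have been applied to online two-stage regression (Della Vecchia and Basu, 2023). The proof of Lemma 2 is the usual argument along perfect squares for the strong law of Rajchman (1932), a law that Chandak et al. also invoke. What we add is the combination of these tools into a single argument, and the counterexample.

## 3 Non-Stationary Decision Processes

We use the model of Chandak et al. (2022). In episode $i$, a behavior policy $\beta_i$ interacts with a partially observable Markov decision process (POMDP) $M_i$ and produces observations, actions and rewards $H_i=(O_i^t,A_i^t,R_i^t)_{t=1}^T$. The next POMDP is then drawn from a fixed kernel $\mathcal T(M_i,H_i,\cdot)$. The sets of POMDPs, states, observations and actions are finite, and $|R_i^t|\le R_{\max}$.

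**Notation:** Fix an evaluation policy $\pi$. The return is $G_i=\sum_tR_i^t$, and the performance of $\pi$ is $J_i=\mathbb E_\pi[G_i\mid M_i]$. Let

$$
\rho_i^t=\prod_{k=1}^t\frac{\pi(O_i^k,A_i^k)}{\beta_i(O_i^k,A_i^k)},\qquad
\rho_i=\rho_i^T,\qquad
\widehat J_i=\sum_{t=1}^T\rho_i^tR_i^t,\qquad
Z_i=\widehat J_{i-1}.
$$

If an episode ends early, its remaining steps contribute reward $0$ and ratio $1$. Let $\mathcal F_i=\sigma(M_1,H_1,\dots,M_{i-1},H_{i-1},M_i)$ be the history at the start of episode $i$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$ for conditional expectation under the behavior policies. Both $J_i$ and the instrument $Z_i$ are $\mathcal F_i$-measurable.

**Problem Statement:** As in the source's proofs, the linear models are $g(z;\varphi)=\varphi z$ and $f(x;\theta)=\theta x$, with real parameters. The two stages are

$$
\varphi_n\in\operatorname*{argmin}_{\varphi}\sum_{i=2}^{n}w_i\,(\varphi Z_i-y_i)^2,
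\qquad
\theta_n\in\operatorname*{argmin}_{\theta}\sum_{i=2}^{n-1}w_i\,(\theta\varphi_nZ_i-y_i)^2. \tag{1}
$$

Each stage takes its weights and targets from its own row of Table 1. The source also normalizes the weights, which does not affect the minimizers. The goal is to show that $\hat\theta_n$ and $\tilde\theta_n$ converge to the coefficient $\theta_\pi$ in (2) below.

| Estimator | Stage | Weight $w_i$ | Target $y_i$ | $\lambda$ |
|---|---|---|---|---|
| $\hat\theta_n$ | first | $1$ | $\widehat J_i$ | $1$ |
| $\hat\theta_n$ | second | $1$ | $\rho_i\widehat J_{i+1}$ | $\theta_\pi$ |
| $\tilde\theta_n$ | first | $\rho_i$ | $G_i$ | $1$ |
| $\tilde\theta_n$ | second | $\rho_i\rho_{i+1}$ | $G_{i+1}$ | $\theta_\pi$ |

*Table 1: The four regressions. The last column is used in Lemma 1.*

## 4 Understanding the Assumptions

The source makes three assumptions. We keep the first two unchanged.

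**Assumption 1.** *For any policy executed in episode $i$, the law of $J_{i+1}$ given $M_i$ depends on $M_i$ only through $J_i$, and does not depend on $i$.*

The function $f(\cdot\,;\theta_\pi)$ is the mean of this law when $\pi$ is executed. For linear $f$, this gives

$$
\mathbb E_\pi[J_{i+1}\mid M_i]=\theta_\pi J_i. \tag{2}
$$

**Assumption 2.** *There is a constant $c$ such that $\pi(o,a)\le c\,\beta_i(o,a)$ for all $o$, $a$ and $i$.*

The third assumption is meant to make the instrument informative.

**Assumption 3 (as printed).** *For all $i\ge2$, $\operatorname{Cov}(\widehat J_{i-1},\widehat J_i)\ne0$.*

The original proof uses a different property, which concerns the observable moment

$$
C_n=\frac1n\sum_{i=2}^nZ_i\widehat J_i .
$$

Part (b) of the proof of the source's Theorem 3 inverts $\lim_n\frac1n\mathbf X_1^\top\mathbf X_2$, which is $\lim_nC_n$ in our notation, and cites Assumption 3 to justify this. The proof of its Theorem 4 ends by appealing to the same part. Both proofs thus take $C_n$ to have a non-zero limit almost surely. The printed assumption does not imply this, and no other argument can close the gap.

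**Proposition 1.** *There is a family of processes satisfying Assumptions 1, 2 and 3, with linear $f$, on which no estimator of $\theta_\pi$ is strongly consistent.*

The proof is in Appendix B.4. The example is a machine that stays broken after its first failure, so that it yields only finitely many informative episodes. We therefore state the condition along the sample path, where the original proof uses it. We do not need the limit to exist.

**Assumption 3′.** *Almost surely, $\liminf_n|C_n|>0$.*

## 5 Strong Consistency

**5.1 Counterfactual Moments.** The rows of Table 1 place their importance ratios differently, but their conditional moments have the same form.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $f$ is linear. In each row of Table 1, $w_i$ and $y_i$ are uniformly bounded and $\mathcal F_{i+2}$-measurable, and*

$$
\mathbb E_i[w_i]=1,\qquad \mathbb E_i[w_iy_i]=\lambda J_i .
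$$

The proof is in Appendix B.1. Intuitively, each factor $\rho$ replaces the behavior policy by $\pi$ for one episode, including that episode's effect on the next POMDP.

**5.2 Averaging over Episodes.** Consecutive second-stage terms share an episode, so their errors can be correlated. Errors that are two or more episodes apart are orthogonal, and this is enough for a strong law.

**Lemma 2.** *If $(W_i)_{i\ge2}$ are uniformly bounded and each $W_i$ is $\mathcal F_{i+2}$-measurable, then $\frac1n\sum_{i=2}^n(W_i-\mathbb E_i[W_i])\to0$ almost surely.*

The proof is in Appendix B.2.

**5.3 A Ratio of Two Slopes.** The second objective in (1) depends on $\theta$ only through the product $\theta\varphi_n$. Each stage therefore fits a line through the origin against $Z_i$, with slope

$$
\frac{\sum_iw_iZ_iy_i}{\sum_iw_iZ_i^2}. \tag{3}
$$

The first-stage slope is $\varphi_n$. Call the second-stage slope $\psi_n$. If both denominators are positive and $\varphi_n\ne0$, then the minimizers in (1) are unique and

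$$
\theta_n=\psi_n/\varphi_n. \tag{4}
$$

By the two lemmas, the slope (3) behaves like $\lambda u_n/v_n$, where

$$
u_n=\frac1n\sum_{i=2}^nZ_iJ_i,\qquad v_n=\frac1n\sum_{i=2}^nZ_i^2 .
$$

The factor $u_n/v_n$ is the same in all four rows, so it cancels in (4).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $f$ and $g$ are linear. With probability one, along every subsequence on which $|C_n|$ is bounded away from zero, $\hat\theta_n$ and $\tilde\theta_n$ are eventually unique and converge to $\theta_\pi$. In particular, under Assumption 3′,*

$$
\hat\theta_n\xrightarrow{\text{a.s.}}\theta_\pi
\qquad\text{and}\qquad
\tilde\theta_n\xrightarrow{\text{a.s.}}\theta_\pi .
$$

The proof is in Appendix B.3.

**Remark 1.** The proof applies unchanged to any uniformly bounded, $\mathcal F_i$-measurable scalar instrument $Z_i$. It also allows $\beta_i$ to be chosen from earlier episodes.

**Remark 2.** The source defines $\widehat J_i$ by per-decision importance sampling, as we do, but its proofs use $\widehat J_i=\rho_iG_i$. Our proof covers either definition.

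## 6 Conclusion

Both estimators of Chandak et al. (2022) are consistent for the same reason: their second-stage slope is asymptotically $\theta_\pi$ times their first-stage slope. The argument needs the instrument to remain informative on the one observed trajectory, which non-zero population covariances do not guarantee. Like the original results, ours concerns a single lag. It does not cover the multi-lag implementation used in the source's experiments.

# Appendix

## A Frequently Asked Questions

### A.1 Would a uniform lower bound on the covariances repair Assumption 3?

No. Take one action, $T=1$, and three POMDPs that pay $-1$, $0$ and $1$. Draw $M_1$ uniformly and let $J_{i+1}=\theta_\pi J_i$, where $\theta_\pi\in\{-1,1\}$. Every covariance in Assumption 3 has absolute value $2/3$. Yet for either value of $\theta_\pi$, all rewards are zero with probability $1/3$. On these data, an estimator cannot converge to both values.

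### A.2 What if the linear functions include intercepts?

The same proof works after centering. Suppose the right side of (2) is $\theta_\pi J_i+b_\pi$, and both stages fit an intercept. Lemma 1 then gives $\mathbb E_i[w_iy_i]=\theta_\pi J_i+b_\pi$ in the second-stage rows. Redefine $C_n$ and $u_n$ as the sample covariances of $Z_i$ with $\widehat J_i$ and with $J_i$, and $v_n$ as the sample variance of $Z_i$.

Apply Lemma 2 also to $w_i$, $w_iZ_i$ and $w_iy_i$. In each row, the weighted sample covariance of $Z_i$ and $y_i$ is then $\lambda u_n+o(1)$, and the weighted sample variance of $Z_i$ is $v_n+o(1)$. These relations replace (6), and the rest of Appendix B.3 gives $\theta_n\to\theta_\pi$.

For the intercept, let $\bar J_n$ be the sample mean of the $J_i$. Each fitted line passes through its weighted means and $\varphi_n$ stays bounded, so the second-stage inputs have weighted mean $\bar J_n+o(1)$. The fitted intercept is therefore $b_\pi+(\theta_\pi-\theta_n)\bar J_n+o(1)$, which tends to $b_\pi$.

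## B Proofs for Theoretical Results

### B.1 Counterfactual Moments

*Proof of Lemma 1.* Assumption 2 forces $c\ge1$ and gives $0\le\rho_i^t\le c^T$, so all weights and targets are uniformly bounded. They are determined by the end of episode $i+1$, so they are $\mathcal F_{i+2}$-measurable.

Given $\mathcal F_i$, consider a path consisting of the states, observations and actions of episode $i$, followed by $M_{i+1}$. Its probability is $\prod_t\beta_i(o^t,a^t)$ times factors that do not involve the policy. Multiplying by $\rho_i$ turns this into its probability under $\pi$. By Assumption 2, every path possible under $\pi$ is possible under $\beta_i$. Summing over paths gives

$$
\mathbb E_i[\rho_i]=1,\qquad
\mathbb E_i[\rho_iG_i]=J_i,\qquad
\mathbb E_i[\rho_iJ_{i+1}]=\mathbb E_\pi[J_{i+1}\mid M_i]=\theta_\pi J_i, \tag{5}
$$

where the last equality is (2). The same argument for paths stopped at step $t$ gives $\mathbb E_i[\rho_i^tR_i^t]=\mathbb E_\pi[R_i^t\mid M_i]$, and hence $\mathbb E_i[\widehat J_i]=J_i$. This settles the first-stage rows.

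For the second-stage rows, condition first on $\mathcal F_{i+1}$, which determines $\rho_i$, and use these identities for episode $i+1$:

$$
\mathbb E_i[\rho_i\rho_{i+1}]=\mathbb E_i[\rho_i]=1,\qquad
\mathbb E_i[\rho_i\widehat J_{i+1}]=\mathbb E_i[\rho_i\rho_{i+1}G_{i+1}]=\mathbb E_i[\rho_iJ_{i+1}]=\theta_\pi J_i. \qquad\square
$$

### B.2 Averaging over Episodes

*Proof of Lemma 2.* Let $\xi_i=W_i-\mathbb E_i[W_i]$, let $B$ bound every $|\xi_i|$, and let $S_n=\sum_{i=2}^n\xi_i$. For $j\ge i+2$, the variable $\xi_i$ is $\mathcal F_j$-measurable, so $\mathbb E[\xi_i\xi_j]=\mathbb E[\xi_i\,\mathbb E_j[\xi_j]]=0$. Hence $\mathbb E[S_n^2]\le3nB^2$, and

$$
\mathbb E\sum_{k\ge1}\left(\frac{S_{k^2}}{k^2}\right)^2\le\sum_{k\ge1}\frac{3B^2}{k^2}<\infty .
$$

The series on the left is thus almost surely finite, so $S_{k^2}/k^2\to0$ almost surely. For $k^2\le n<(k+1)^2$, we then have $|S_n|/n\le(|S_{k^2}|+2kB)/k^2\to0$. $\square$

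### B.3 A Ratio of Two Slopes

*Proof of Theorem 1.* Since $Z_i$ is uniformly bounded and $\mathcal F_i$-measurable, Lemma 1 gives $\mathbb E_i[w_iZ_iy_i]=\lambda Z_iJ_i$ and $\mathbb E_i[w_iZ_i^2]=Z_i^2$. By Lemma 2, with probability one all four rows satisfy

$$
\frac1n\sum_iw_iZ_iy_i=\lambda u_n+o(1),\qquad
\frac1n\sum_iw_iZ_i^2=v_n+o(1). \tag{6}
$$

The sums may end at $n$ or at $n-1$, because their terms are bounded.

Fix an outcome for which (6) holds, and a subsequence on which $|C_n|$ is bounded away from zero. For the first row of Table 1, (6) says that $C_n=u_n+o(1)$. Thus $|u_n|$ is eventually bounded away from zero along the subsequence. So is $v_n$, because Cauchy–Schwarz gives $u_n^2\le(TR_{\max})^2v_n$.

The right sides of (6) can therefore be written as $u_n(\lambda+o(1))$ and $v_n(1+o(1))$. The denominators in (3) are eventually positive, and

$$
\varphi_n=\frac{u_n}{v_n}\bigl(1+o(1)\bigr),\qquad
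\psi_n=\frac{u_n}{v_n}\bigl(\theta_\pi+o(1)\bigr).
$$

In particular, $\varphi_n\ne0$ eventually, and (4) gives $\theta_n=\psi_n/\varphi_n\to\theta_\pi$ for both estimators. $\square$

### B.4 Insufficiency of the Printed Assumption

*Proof of Proposition 1.* Take $T=1$, one action, one observation, and states $\{0,1\}$, with reward equal to the state. Let $m_p$ be the POMDP that starts in state $1$ with probability $p$. For $\theta\in(0,1)$, set $M_1=m_\theta$. Let $M_{i+1}=m_\theta$ if $G_i=1$, and $M_{i+1}=m_0$ otherwise.

There is only one policy, so Assumption 2 holds, $\rho_i=1$, and $\widehat J_i=G_i$. The performance identifies the POMDP, so Assumption 1 holds. Since $J_{i+1}=\theta G_i$, equation (2) holds with $\theta_\pi=\theta$. Finally, $\mathbb E[G_i]=\theta^i$ and $G_{i-1}G_i=G_i$, so

$$
\operatorname{Cov}(\widehat J_{i-1},\widehat J_i)=\theta^i(1-\theta^{i-1})>0\qquad\text{for all }i\ge2,
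$$

and Assumption 3 holds as printed.

For every $\theta$, the infinite reward sequence $1,1,1,0,0,\dots$ has probability $\theta^3(1-\theta)>0$. An estimator has at most one limit on this sequence, so it can be strongly consistent for at most one value of $\theta$. For example, on this sequence with $n\ge5$, both estimators in Table 1 have $\varphi_n=2/3$ and $\psi_n=1/3$. Hence $\hat\theta_n=\tilde\theta_n=1/2$, whatever the true coefficient is. $\square$
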